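\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Mb}{\overline{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Critical Dwell Time for Retuning Target Updates\\
in Linear Q-Learning Has Exponent $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The target period, or its geometrically averaged counterpart $\lambda$, moves
linear Q-learning between the one-step method and projected Q-value iteration.
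We determine how often this parameter can safely be changed during learning.
Suppose that the projected Bellman operator contracts with modulus $q$ in the
sampling norm, as it does with $q=\gamma$ in on-policy evaluation. We prove that
deterministic linear Q-learning converges under arbitrary changes of the period,
of $\lambda$, and of the admissible step-size, provided that each setting is
kept for $C(1-q)^{-3/2}\log^2\frac{2}{1-q}$ target updates. The constant $C$ is
absolute: the dimension, the conditioning of the features, and the size of the
changes play no role. The exponent is optimal. There are on-policy problems on
which two periods, each convergent on its own, cause exponential divergence when
they alternate every $c(1-\gamma)^{-3/2}$ target updates. We also show that
on-policy evaluation converges under every schedule when $\gamma\leq\sqrt2-1$.
\end{abstract}

\section{Introduction}

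A learner with a target network must decide how long to fit each frozen
target~\citep{mnih2015}. With linear function approximation, this decision
selects one algorithm from a family. Period one is deterministic linear
Q-learning (DLQL), and long periods approach projected Q-value iteration
(PQVI)~\citep{wu2025,lee2026a}. By averaging the period maps with geometric
weights, \citet{lee2026b} turned the period into a continuous parameter
$\lambda$ and obtained the method $\lambda$-DLQL. All members of the family have
the same fixed point, so it is tempting to move among them during training.
Recent tabular results show that varying the period can indeed improve
sample-complexity bounds~\citep{weissmann2026,wille2026}.

This raises the question of whether such retuning is safe with function
approximation. The guarantees of~\citet{lee2026b} either keep $\lambda$ fixed or
assume that the family of all period maps has joint spectral radius (JSR) below
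one. We study the question when PQVI is a contraction in the sampling norm, with
modulus $q<1$. Every fixed period and every fixed $\lambda$ then converge, so any
instability is caused by the retuning itself.

The natural quantity is the \emph{dwell time}, the number of target updates for
which a setting is kept before it may be changed. Let $N^\star(q)$ be the least
dwell time that guarantees convergence on all problems of modulus $q$. It is not
evident that $N^\star(q)$ is finite. A short period barely moves the poorly
represented feature directions, and the classical dwell-time argument gives a
bound that grows with the condition number of the features. If $N^\star(q)$ is
finite, one might expect it to be close to $(1-q)^{-1}$, the time that PQVI needs
to contract.

Our main result is that $N^\star(q)$ is finite and that this expectation is wrong
by a polynomial factor. For $q$ near one,
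\begin{equation}\label{eq:headline}
\frac{c}{(1-q)^{3/2}}\;\leq\;N^\star(q)\;\leq\;
\frac{C}{(1-q)^{3/2}}\log^2\frac{2}{1-q},
\end{equation}
with absolute constants $c,C>0$. The upper bound (Theorem~\ref{thm:upper}) holds
for every $q<1$ and comes with an exponential finite-time estimate. It covers the
Bellman maximum, and the settings may be chosen adaptively or adversarially. The
lower bound (Theorem~\ref{thm:lower}) already holds for on-policy evaluation,
with two settings and arbitrarily small step-sizes. In the counterexample, the
slowly learned feature directions store an error for a long time and then release
it into a quickly learned direction at the moment of a switch.

Two further results relate~\eqref{eq:headline} to JSR certificates. The JSR
hypothesis just mentioned holds on every on-policy problem with
$\gamma\leq\sqrt2-1$ (Theorem~\ref{thm:small}). On the other hand, if the Bellman
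maximum is modeled by arbitrary switching among matrices of norm at most $q$,
then no dimension-free dwell time exists for any $q>0$
(Proposition~\ref{prop:relax}). Our proof therefore uses the contraction between
pairs of points, and not only the contraction toward the fixed point. As
in~\citet{lee2026b}, all updates are deterministic expected updates.

\section{Related Works}

Target networks with function approximation have been analyzed with accurate
inner solves~\citep{leehe2019}, projections and regularization~\citep{zhang2021},
truncation~\citep{chen2023}, and sufficiently long periods~\citep{fellows2023}.
\citet{asadi2023} allow any number of inner steps. In linear policy evaluation,
their condition requires the norm of the discounted cross-covariance to be less
than the smallest eigenvalue of the feature covariance, which can fail even
on-policy. \citet{wu2025} identified the period as a choice of preconditioner,
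and we adopt this view. Varying periods are studied in the tabular case
by~\citet{weissmann2026} and~\citet{wille2026}. \citet{zhang2026} show that the
order of two gradient steps within a fixed period can affect the stability of a
nonlinear learner.

The closest works are~\citet{lee2026a,lee2026b}, from which we take the
algorithms and their boundary maps. Those papers derive convergence from JSR
conditions and transfer these conditions from the two endpoints to nearby
parameters. Here the parameter moves through its whole range, and the conclusion
depends on the problem only through $q$.

Dwell-time stability is a classical topic for switched
systems~\citep{morse1996,hespanha1999,liberzon2003}. Its standard estimates
depend on the decay rates of the modes and on the mismatch of their Lyapunov
functions. Neither is uniformly controlled in our setting. The map of
$\lambda$-DLQL is also a linearly implicit Euler step, so our problem is related
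to the stability of implicit--explicit schemes~\citep{akrivis1999}.

Several of our tools adapt classical ideas. Lemma~\ref{lem:cea} is a version of
the quasi-optimality lemma of~\citet{cea1964}. Measuring regularity by resolvents
and proving smoothing by time-weighted energy estimates are standard for monotone
operators~\citep{brezis1973}. The counterexample uses an estimate from the theory
of smooth perturbations~\citep{kato1966}. Widely separated periods act like
partial coordinate updates, as in chaotic relaxation~\citep{chazan1969}. We prove
all the versions that we need.

\section{Preliminaries and Target-Update Setup}

\subsection{Notation}

We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm,
and $|x|_G^2:=x^\top Gx$ for a positive semidefinite matrix $G$. The order
$\preceq$ is the semidefinite order, and $\rho(\cdot)$ is the JSR. The letters
$C$ and $c$ denote positive absolute constants whose values may change from line
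to line.

\subsection{Discounted MDPs and the Projected Bellman Operator}

Consider a finite Markov decision process (MDP) with transition matrix $P$,
expected reward $R$, and discount factor $\gamma\in(0,1)$. The feature matrix
$\Phi$ has rows $\phi(s,a)^\top$ and full column rank $d$. The diagonal matrix
$D\succ0$ contains the sampling distribution. Set
\[
\Sigma:=\Phi^\top D\Phi,\qquad \Gamma:=\Sigma^{-1},\qquad
\mu:=\lambda_{\min}(\Sigma).
\]
With $V_\theta(s):=\max_a\phi(s,a)^\top\theta$, the PQVI map is
$\mathcal T\theta:=\Gamma\Phi^\top D(R+\gamma PV_\theta)$.

\begin{assumption}\label{ass:q}
There is $q\in(0,1)$ such that
$|\Phi(\mathcal T\theta-\mathcal T\theta')|_D\leq q\,|\Phi(\theta-\theta')|_D$
for all $\theta,\theta'\in\R^d$.
\end{assumption}

We denote the unique fixed point of $\mathcal T$ by $\theta^\star$ and define the
horizon
\[
H:=\frac1{1-q^2}\in\Bigl[\frac1{2(1-q)},\frac1{1-q}\Bigr].
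\]
An \emph{on-policy problem} has one action per state and a stationary sampling
distribution. It satisfies Assumption~\ref{ass:q} with $q=\gamma$ for any
features~\citep{tsitsiklis1997}. For control, the assumption is a restriction of
the kind used by~\citet{melo2008}. It holds if, for each deterministic policy,
the linear part of the corresponding projected Bellman map has norm at most $q$
with respect to $|\cdot|_\Sigma$.

\subsection{Target Rules and Dwell Time}

Throughout, step-sizes satisfy $0<\alpha\leq1/\lambda_{\max}(\Sigma)$. The
\emph{hard rule} $(\alpha,m)$ freezes the target $\theta_n$, applies the update
$\theta\mapsto\theta+\alpha\Phi^\top D(R+\gamma PV_{\theta_n}-\Phi\theta)$ a
total of $m$ times starting from $\theta_n$, and copies the result to
$\theta_{n+1}$. The \emph{geometric rule} $(\alpha,\lambda)$, with
$0\leq\lambda<1$, averages these results with weights
$(1-\lambda)\lambda^{m-1}$. Summing the geometric series, as
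in~\citet{lee2026b}, shows that both rules have the form
\begin{equation}\label{eq:theta}
\theta_{n+1}=\theta_n+W(\mathcal T\theta_n-\theta_n).
\end{equation}
The matrix $W$ and the \emph{duration} $h$ of the rule are
\[
\begin{aligned}
\text{hard rule:}\quad&W=I-(I-\alpha\Sigma)^m,& h&:=\alpha m,\\
\text{geometric rule:}\quad&W=\alpha\Sigma[(1-\lambda)I+\lambda\alpha\Sigma]^{-1},
& h&:=\alpha/(1-\lambda).
\end{aligned}
\]
The convergence proof uses only the following properties.

\begin{lemma}\label{lem:rule}
For every rule, $W$ is symmetric, commutes with $\Sigma$, and satisfies
\begin{equation}\label{eq:rule}
0\prec W\preceq I,\qquad \Gamma/h\preceq W^{-1}\preceq I+\Gamma/h .
\end{equation}
\end{lemma}
\begin{proof}
For a hard rule, apply $ms/(1+ms)\leq1-(1-s)^m\leq\min\{1,ms\}$ to the
eigenvalues $s\in(0,1]$ of $\alpha\Sigma$. For a geometric rule,
$W^{-1}=\lambda I+\Gamma/h$ and $\Gamma/h\succeq(1-\lambda)I$.
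\end{proof}

A \emph{schedule} is a sequence of rules of either type, with matrices $W_n$ and
durations $h_n$.

\begin{definition}
A schedule has \emph{dwell time $N$} if every maximal run of identical rules has
at least $N$ terms. The \emph{critical dwell time} $N^\star(q)$ is the least $N$
such that $\theta_n\to\theta^\star$ for every problem satisfying
Assumption~\ref{ass:q}, every initial point, and every schedule with dwell time
$N$ and $\sum_nh_n=\infty$.
\end{definition}

\subsection{Normalized Error Dynamics}

Put $x=\Sigma^{1/2}(\theta-\theta^\star)$, so that
$|x|=|\Phi(\theta-\theta^\star)|_D$. In these coordinates $\mathcal T$ becomes a
$q$-Lipschitz map $T$ with $T(0)=0$. Define
\[
r(x):=T(x)-x,\qquad p(x):=\bigl(x/\sqrt H,\ r(x)\bigr)\in\R^{2d}.
\]
The recursion~\eqref{eq:theta} becomes
\begin{equation}\label{eq:x}
x_{n+1}=x_n+\Delta_n,\qquad\Delta_n:=W_nr(x_n).
\end{equation}
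Expanding $|T(x)-T(y)|^2\leq q^2|x-y|^2$ gives
\begin{equation}\label{eq:mono}
|p(x)-p(y)|^2=\frac{|x-y|^2}{H}+|r(x)-r(y)|^2\leq-2\ip{x-y}{r(x)-r(y)}.
\end{equation}

\section{Resolvents and a Multiscale Error Measure}

A schedule may contain durations of very different sizes. We therefore measure
how far a point is from equilibrium at each time scale separately. For $\tau>0$,
let $J_\tau x$ be the solution $y$ of
\[
\Gamma(y-x)=\tau r(y).
\]
It exists and is unique because
$y\mapsto(\Gamma+\tau I)^{-1}(\Gamma x+\tau T(y))$ is a contraction. Define
\begin{align*}
E(x,\tau)&:=\tau^{-1/2}|x-J_\tau x|_\Gamma=\tau^{1/2}|r(J_\tau x)|_\Sigma,\\
M(x,\tau)&:=E(x,\tau)+|p(x)-p(J_\tau x)|,\qquad
\Mb(x,\tau):=\sup_{0<s\leq\tau}M(x,s).
\end{align*}
We write $\Mb(x,\infty)$ for the supremum over all $s>0$. The first lemma
compares $J_\tau x$ with an arbitrary point $y$.

\begin{lemma}\label{lem:cea}
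Let $r(y)=u+v$, and put
$\omega:=\tau^{-1/2}|x-y|_\Gamma+\sqrt H|u|+\sqrt\tau|v|_\Sigma$. Then
\[
|p(J_\tau x)-p(y)|\leq2\omega,\qquad E(x,\tau)\leq3\omega .
\]
\end{lemma}
\begin{proof}
Let $\xi=J_\tau x-y$ and $\zeta^2=|p(J_\tau x)-p(y)|^2+|\xi|_\Gamma^2/\tau$.
Since $r(J_\tau x)=\Gamma(\xi-(x-y))/\tau$, inequality~\eqref{eq:mono} gives
\[
\zeta^2\leq\frac2\tau\ip{\xi}{\Gamma(x-y)}+2\ip\xi u+2\ip\xi v\leq2\zeta\omega .
\]
The last step uses $|\xi|\leq\sqrt H\zeta$ and $|\xi|_\Gamma\leq\sqrt\tau\zeta$.
Hence $\zeta\leq2\omega$, and $E(x,\tau)\leq\zeta+\omega$ by the triangle
inequality.
\end{proof}

Three choices of $y$ give the estimates used below.

\begin{lemma}\label{lem:tools}
The following hold for all $x,x'\in\R^d$ and $0<\sigma\leq\tau<\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $r(x)=u+v$, then $\Mb(x,\tau)\leq5(\sqrt H|u|+\sqrt\tau|v|_\Sigma)$.
\item $E(x,\tau)+|p(J_\tau x)-p(J_\tau x')|
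\leq C\bigl(E(x',\tau)+\tau^{-1/2}|x-x'|_\Gamma\bigr)$.
\item $\displaystyle
\Mb(x,\tau)\leq\Mb(x,\sigma)+C\int_{\sigma/2}^{\tau}E(x,s)\frac{ds}s$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), take $y=x$ in Lemma~\ref{lem:cea}. For (ii), take $y=J_\tau x'$ and
$u=0$. For (iii), taking $y=J_sx$ and $u=0$ at scale $s'$ gives
\[
E(x,s')+|p(J_{s'}x)-p(J_sx)|\leq CE(x,s)\qquad\text{if }1/2\leq s/s'\leq2 .
\]
Fix $s_0\in(\sigma,\tau]$ and set $s_{j+1}=\max\{s_j/2,\sigma\}$ until $\sigma$ is
reached. By the last display,
\[
E(x,s_j)+|p(J_{s_j}x)-p(J_{s_{j+1}}x)|\leq CE(x,s_j)
\leq C\int_{s_j/2}^{s_j}E(x,s)\frac{ds}s .
\]
The intervals with $s_j>\sigma$ do not overlap and lie in $[\sigma/2,\tau]$.
Summing over them bounds $M(x,s_0)-M(x,\sigma)$ by the stated integral.
\end{proof}

\section{Dynamics Under a Single Target Rule}

This section shows that a rule which is kept for a long time leaves a small
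residual. Fix a rule $(W,h)$ and let $F(x):=x+Wr(x)$. Expanding the square and
using~\eqref{eq:mono} gives
\begin{equation}\label{eq:diss}
|F(x)-F(y)|_{W^{-1}}^2\leq|x-y|_{W^{-1}}^2-\frac{|x-y|^2}H-|r(x)-r(y)|_{I-W}^2 .
\end{equation}
In particular, every fixed rule converges exponentially. The norm
in~\eqref{eq:diss} depends on the rule. For a common step-size $\alpha$, the
classical argument based on these norms gives a dwell time of order
$\frac{H}{\alpha\mu}\log\frac2{\alpha\mu}$, which is unbounded over problems of
modulus $q$. The next estimate is free of $\mu$.

\begin{lemma}\label{lem:block}
Let $x_k=F^k(x_0)$, $\Delta_k=x_{k+1}-x_k$, and $\chi_k:=|r(x_k)|_W^2$.
\begin{enumerate}[label=(\roman*)]
\item For every $\tau\geq h$, we have $\sum_{k\geq0}|\Delta_k|^2\leq HM(x_0,\tau)^2$.
\item For integers $n,\ell$ with $1\leq\ell\leq n/\sqrt H$,
\[
\chi_n\leq\frac C{\ell^2}\bigl(HM(x_0,\ell h)^2+\ell E(x_0,\ell h)^2\bigr).
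\]
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\chi_k=|\Delta_k|_{W^{-1}}^2$, applying~\eqref{eq:diss} to $x_{k+1}$ and
$x_k$ gives
\begin{equation}\label{eq:chi}
|\Delta_k|^2\leq H(\chi_k-\chi_{k+1}).
\end{equation}
Let $y=J_\tau x_0$. From $W\preceq I$ and $W\preceq h\Sigma$ we get
$\sqrt{\chi_0}\leq|r(x_0)-r(y)|+\sqrt h|r(y)|_\Sigma\leq M(x_0,\tau)$. This
proves (i).

For (ii), take $\tau=\ell h$ and put $V:=HM(x_0,\tau)^2+\ell E(x_0,\tau)^2$.
By~\eqref{eq:rule},
\[
|x_0-y|_{W^{-1}}^2\leq|x_0-y|^2+|x_0-y|_\Gamma^2/h\leq V,\qquad
\ell^2|r(y)|_W^2\leq\ell^2h|r(y)|_\Sigma^2\leq V .
\]
The map $F$ is nonexpansive in $|\cdot|_{W^{-1}}$. Hence, for $0\leq i\leq\ell$
and all $k$,
\begin{equation}\label{eq:incr}
|x_{k+i}-x_k|_{W^{-1}}\leq|x_i-x_0|_{W^{-1}}
\leq2|x_0-y|_{W^{-1}}+i|r(y)|_W\leq3\sqrt V .
\end{equation}
Write $r_k=r(x_k)$. Summing~\eqref{eq:diss} over the pairs $(x_{k+i},x_k)$ and
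using $(I-W)^2\preceq I-W$ gives $\sum_k|(I-W)(r_{k+i}-r_k)|^2\leq9V$. Also
$W(r_{k+i}-r_k)=\Delta_{k+i}-\Delta_k$, and the squared norms of these vectors
sum to at most $4V$ by (i). Thus $\sum_k|r_{k+i}-r_k|^2\leq25V$. By convexity,
the averages
\[
\bar r_k:=\frac1\ell\sum_{i=0}^{\ell-1}r_{k+i}=\frac1\ell W^{-1}(x_{k+\ell}-x_k)
\]
satisfy $\sum_k|r_k-\bar r_k|^2\leq25V$.

By~\eqref{eq:incr}, $\ip{\Delta_k}{\bar r_k}\leq\chi_k/2+9V/(2\ell^2)$. Since
$\chi_k=\ip{\Delta_k}{r_k}$, it follows that
\[
\chi_k\leq9V/\ell^2+2|\Delta_k|\,|r_k-\bar r_k| .
\]
Let $X=\sum_{k=1}^nk\chi_k$. Summation by parts in~\eqref{eq:chi} gives
$\sum_{k=1}^nk^2|\Delta_k|^2\leq2HX$. The Cauchy--Schwarz inequality now yields
\[
X\leq\frac{9n^2V}{\ell^2}+10\sqrt{2HXV}\leq\frac{9n^2V}{\ell^2}+\frac X2+100HV .
\]
The sequence $\chi_k$ is nonincreasing, so $X\geq n^2\chi_n/2$. Therefore
$\chi_n\leq36V/\ell^2+400HV/n^2\leq436V/\ell^2$.
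\end{proof}

Our comparison trajectory is the Q-learning differential equation
$\Gamma\dot w=r(w)$. Let $S_t$ denote its flow. The preceding lemma has the
following continuous limit.

\begin{lemma}\label{lem:flow}
The flow $S_t$ is nonexpansive in $|\cdot|_\Gamma$. Along $w(t)=S_tx$, the
quantity $|r(w)|_\Sigma=|\dot w|_\Gamma$ is nonincreasing, and
$\int_0^\infty|\dot w|^2dt\leq H|r(x)|_\Sigma^2$. For $s,L>0$,
\begin{align}
E(S_Lx,s)&\leq CE(x,s),\label{eq:f1}\\
E(S_Lx,s)&\leq C\sqrt{s/\tau}\,E(x,\tau),\qquad\text{where }\tau=L/\sqrt H,\label{eq:f2}\\
|S_Lx-x|_\Gamma&\leq3\sqrt s\,E(x,s),\qquad\text{if }s\geq L.\label{eq:f3}
\end{align}
\end{lemma}
\begin{proof}
By~\eqref{eq:mono}, two solutions satisfy
$\frac d{dt}|w-\tilde w|_\Gamma^2\leq-|w-\tilde w|^2/H$. This gives
nonexpansiveness. To obtain the next two assertions, take
$\tilde w(t)=w(t+\epsilon)$, integrate, divide by $\epsilon^2$, and let
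$\epsilon\to0$.

Lemma~\ref{lem:cea} with $y=S_LJ_sx$ and $u=0$ gives~\eqref{eq:f1}. The bound
$|S_Lx-x|_\Gamma\leq2|x-J_sx|_\Gamma+L|r(J_sx)|_\Sigma$ gives~\eqref{eq:f3}.
For~\eqref{eq:f2}, apply Lemma~\ref{lem:block}(ii) to the Euler rule $W=h\Sigma$
with $h=\tau/\ell$ and $n=\lceil L/h\rceil$. After division by $h$, it reads
\[
|r(x_n)|_\Sigma^2\leq\frac C\tau\Bigl(\frac H\ell M(x,\tau)^2+E(x,\tau)^2\Bigr).
\]
As $\ell\to\infty$, the Euler iterate $x_n$ converges to $S_Lx$. Hence
$|r(S_Lx)|_\Sigma\leq C\tau^{-1/2}E(x,\tau)$, and Lemma~\ref{lem:tools}(i)
finishes the proof.
\end{proof}

\section{Convergence Under a Universal Dwell Time}

Fix a schedule with dwell time $N$. Divide it into \emph{blocks}, each consisting
of between $N$ and $2N-1$ consecutive updates with the same rule. Put
$t_n=\sum_{k<n}h_k$, and let $x(t)$ be the piecewise linear path with
$x(t_n)=x_n$. A \emph{breakpoint} is a time at which a block begins. A
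\emph{window} is an interval $[a,b]$ between two distinct breakpoints.

The next lemma shows that, over a window, the switched trajectory stays close to
the flow.

\begin{lemma}\label{lem:shadow}
Let $[a,b]$ be a window of length $L$. Put $\eta:=16HL/N$, and let $Z$ be the
maximum of $M(x(t),\eta)$ over the breakpoints $t\in[a,b)$. Then every breakpoint
$t\in[a,b]$ satisfies
\[
|x(t)-S_{t-a}x(a)|_\Gamma\leq4\sqrt\eta\,Z .
\]
\end{lemma}
\begin{proof}
Let $w(t)=S_{t-a}J_\eta x(a)$ and $\xi(t)=x(t)-w(t)$. By the definition of $Z$
and Lemma~\ref{lem:flow},
\[
|\xi(a)|_\Gamma^2\leq\eta Z^2,\qquad\sqrt\eta\,|r(w(t))|_\Sigma\leq Z,\qquad
\int_a^b|\dot w|^2dt\leq HZ^2/\eta .
\]
On a block with rule $(W,h)$, set $\Lambda=hW^{-1}-\Gamma$. Then
$0\preceq\Lambda\preceq hI$ by~\eqref{eq:rule}. On $(t_n,t_{n+1})$ we have
$(\Gamma+\Lambda)\dot x=r(x_n)$ and $|x(t)-x_n|\leq|\Delta_n|$. Splitting
$\xi=(x_n-w)+(x-x_n)$ and using~\eqref{eq:mono}, we obtain
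\begin{align*}
\frac d{dt}|\xi|_{\Gamma+\Lambda}^2
&=2\ip\xi{r(x_n)-r(w)}-2\ip\xi{\Lambda\dot w}\\
&\leq-\frac{|x_n-w|^2}H-|r(x_n)-r(w)|^2+2|\Delta_n|\,|r(x_n)-r(w)|\\
&\qquad+2h\bigl(|x_n-w|+|\Delta_n|\bigr)|\dot w|\\
&\leq2|\Delta_n|^2+2Hh^2|\dot w|^2 .
\end{align*}
We have $h\leq L/N\leq\eta$, so Lemma~\ref{lem:block}(i) applies at scale $\eta$.
Integrating over a block $[t',t'']$ therefore gives
\begin{equation}\label{eq:oneblock}
|\xi(t'')|_\Gamma^2\leq|\xi(t')|_\Gamma^2+h|\xi(t')|^2+2hHZ^2
+2Hh^2\int_{t'}^{t''}|\dot w|^2dt .
\end{equation}
Let $Y$ be the maximum of $|\xi(t)|_\Gamma^2/\eta$ over the breakpoints in
$[a,b]$. Lemma~\ref{lem:cea}, applied to $x(t')$ and $y=w(t')$ at scale $\eta$,
gives
\[
|\xi(t')|\leq\sqrt H\,|p(x(t'))-p(w(t'))|\leq\sqrt H\bigl(Z+2(\sqrt Y+Z)\bigr).
\]
The durations $h$, counted once per block, sum to at most $L/N=\eta/(16H)$.
Summing~\eqref{eq:oneblock} over the blocks yields
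\[
Y\leq Z^2+\frac{18Z^2+8Y}{16}+\frac{Z^2}8+\frac{Z^2}{128},
\]
so $Y\leq5Z^2$. Finally, $|w(t)-S_{t-a}x(a)|_\Gamma\leq\sqrt\eta Z$ by
nonexpansiveness.
\end{proof}

The exponent $3/2$ can now be read off. By~\eqref{eq:f2}, the flow reduces $E$ at
scales below $L/\sqrt H$. By Lemma~\ref{lem:shadow}, the switched trajectory
follows the flow at scales above $HL/N$. These two ranges overlap when $N$ is
larger than $H^{3/2}$. Smaller scales, and the quantity $Z$, are controlled by
induction over shorter windows.

\begin{proposition}\label{prop:window}
There are absolute constants $C_0\geq1$ and $A\geq4$ with the following property.
Put
\[
K:=C_0\bigl(1+\log(2A\sqrt H)\bigr),\qquad N_0:=\lceil16A^4K^2H^{3/2}\rceil,
\]
and suppose that $N\geq N_0$. Let $[a,b]$ be a window of length $L$, and let
$\tau=L/\sqrt H$. Then
\begin{equation}\label{eq:I}
\Mb(x(b),\tau/A)\leq\tfrac12\Mb(x(a),\tau).
\end{equation}
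Moreover, for every $\sigma\in[\tau,\infty]$,
\begin{equation}\label{eq:II}
\Mb(x(b),\sigma)\leq C_0\Mb(x(a),\sigma)
+C_0\int_{\tau/(2A)}^{\min\{L,\sigma\}}E(x(a),s)\frac{ds}s
\leq K\Mb(x(a),\sigma).
\end{equation}
\end{proposition}

The induction is carried out in Appendix~\ref{app:window}. We can now prove the
main convergence theorem.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:q} hold. The integer $N_0\leq CH^{3/2}\log^2(2H)$ depends
only on $q$, and every schedule with dwell time $N_0$ and $\sum_nh_n=\infty$
gives $\theta_n\to\theta^\star$. If $h_n\geq\underline h>0$ for all $n$, then
\[
|\Phi(\theta_n-\theta^\star)|_D\leq CH^2
\exp\Bigl(-\frac{c\,n}{N_0+H^{3/2}/(\mu\underline h)}\Bigr)\,
|\Phi(\theta_0-\theta^\star)|_D,\qquad n\geq0 .
\]
\end{theorem}
\begin{proof}
Take $N=N_0$ and define $U(x):=\Mb(x,\infty)$. Lemma~\ref{lem:cea} with $y=0$
gives
\begin{equation}\label{eq:large}
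|p(J_sx)|+E(x,s)\leq5|x|/\sqrt{\mu s}.
\end{equation}
Letting $s\to\infty$ shows that $U(x)\geq|p(x)|$. Together with
Lemma~\ref{lem:tools}(i) and $|r(x)|\leq2|x|$, this gives
\[
|x|/\sqrt H\leq U(x)\leq10\sqrt H|x| .
\]
For $s'\geq s\geq1600H/\mu$, estimate~\eqref{eq:large} implies
\[
M(x,s')\leq M(x,s)+10|x|/\sqrt{\mu s}\leq M(x,s)+U(x)/4 .
\]
Hence $U(x)\leq\frac43\Mb(x,s)$ for such $s$. By~\eqref{eq:I}, every window of
length at least $L_0:=1600AH^{3/2}/\mu$ satisfies
$U(x(b))\leq\frac23U(x(a))$. By~\eqref{eq:II}, every window satisfies
$U(x(b))\leq KU(x(a))$.

Group the blocks into consecutive windows, closing each window as soon as its
length reaches $L_0$. Suppose that $j$ of these windows are complete at time
$t_n$, and let $b$ be the last breakpoint with $b\leq t_n$. Then
$U(x(b))\leq K(2/3)^jU(x_0)$. Fewer than $2N_0$ updates lie between $b$ and
$t_n$. By Lemma~\ref{lem:block}(i) and the Cauchy--Schwarz inequality,
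\[
|x_n|\leq\sqrt H\bigl(1+\sqrt{2N_0}\bigr)U(x(b))
\leq CHK\sqrt{N_0}\,(2/3)^j|x_0|\leq CH^2(2/3)^j|x_0| .
\]
If $\sum_nh_n=\infty$, then $j\to\infty$. If $h_n\geq\underline h$, each window
contains at most $2N_0+L_0/\underline h$ updates, so
$j\geq n/(2N_0+L_0/\underline h)-1$.
\end{proof}

The estimate holds for each schedule separately, so the rules may be selected by
looking at the iterates. Poor conditioning slows the convergence, but it has no
effect on the dwell time needed for stability.

\section{Divergence Below the Critical Dwell Time}

We now show that the exponent cannot be improved. The first lemma reduces the
construction of an MDP to the construction of a matrix.

\begin{lemma}\label{lem:realize}
Let $\Sigma\succ0$ and $\|B\|<\gamma$. There is a finite on-policy problem with
discount factor $\gamma$, positive transition probabilities, zero rewards, Gram
matrix $\Sigma$, and $T(x)=Bx$.
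\end{lemma}
\begin{proof}
Orthogonal matrices of finite order are dense in the orthogonal group, whose
convex hull is the closed unit ball of $\|\cdot\|$. Their convex hull therefore
contains the open unit ball. For a small $\zeta>0$ we can thus write
$B/\gamma=(1-\zeta)\sum_i\pi_iO_i$ as a finite sum, where $\pi_i>0$,
$\sum_i\pi_i=1$, and $O_i$ is orthogonal of finite order $n_i$.

Take the states $(i,j,l,\pm)$ with $j\in\mathbb Z/n_i\mathbb Z$ and
$1\leq l\leq d$, and give each the probability $\pi_i/(2dn_i)$. With probability
$1-\zeta$ the chain increases $j$ by one. Otherwise it draws a new state from this
distribution, which is stationary. Let
$\psi(i,j,l,\pm)=\pm\sqrt d\,(O_i^\top)^je_l$, where $e_l$ is a standard basis
vector. For a stationary transition $(s,s')$,
\[
\mathbb E\,\psi(s)=0,\qquad\mathbb E\,\psi(s)\psi(s)^\top=I,\qquad
\mathbb E\,\psi(s)\psi(s')^\top=B/\gamma .
\]
The features $\phi=\Sigma^{1/2}\psi$ have the required properties.
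\end{proof}

In the example, the error is a pulse that travels around a circle under the long
period. It is strongly damped at only one point, so it survives a full
revolution. The short period is switched on just after the pulse returns to that
point, and amplifies it.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $\gamma_0<1$ such that the following holds
for each $\gamma\in[\gamma_0,1)$. There are a finite on-policy problem with
$\lambda_{\max}(\Sigma)=1$ and an integer $n\geq c(1-\gamma)^{-3/2}$ such that,
for every $\alpha\in(0,1]$, some two hard rules $(\alpha,m_1)$ and $(\alpha,m_2)$,
used alternately for $n$ target updates each, cause exponential divergence from
a nonempty open set of initial points. The same holds for two geometric rules
$(\alpha,\lambda_1)$ and $(\alpha,\lambda_2)$.
\end{theorem}
\begin{proof}
Put
\[
\nu=2(1-\gamma),\quad\kappa=10^4,\quad\delta=\kappa\nu,\quad
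k=\Bigl\lfloor\frac1{2\kappa\sqrt\nu}\Bigr\rfloor,\quad d=2k+1,\quad
n=\Bigl\lceil\frac{2\pi k+1}\delta\Bigr\rceil .
\]
Choose $\gamma_0$ so that $k\geq\kappa$. Then $n\geq c(1-\gamma)^{-3/2}$ and
$k\delta\leq1/(4\kappa^2)$. Also $t:=n\delta=2\pi k+t_0\leq9k$ with
$t_0\in[1,\pi/2]$.

\emph{The matrix.}
Identify $\R^d$ with the real trigonometric polynomials of degree at most $k$,
with inner product $\frac1{2\pi}\int_0^{2\pi}yz$. Let $\Omega y=y'/k$. This
operator is skew-symmetric and has norm one. The operator $\exp(s\Omega)$ is
translation by $s/k$, so $\exp(2\pi k\Omega)=I$. Let $v$ be the unit vector with
$\ip vy=y(0)/\sqrt d$ for all $y$, and let $\Pi=vv^\top$. Then
\begin{equation}\label{eq:kato}
\int_0^{2\pi k}\ip v{\exp(s\Omega)y}^2ds=\frac{2\pi k}d|y|^2\leq\pi|y|^2 .
\end{equation}
Since $\sin s\geq2s/\pi$ on $[0,\pi/2]$, the Fourier expansion of $v$ gives
\begin{equation}\label{eq:overlap}
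-\ip v{\Omega\exp(t_0\Omega)v}=\frac1d\sum_{j=-k}^k\frac jk\sin\frac{t_0j}k
\geq\frac2\pi\cdot\frac{k+1}{3k}>0.2 .
\end{equation}
Define
\[
W_*=\Pi+(I-\Pi)/k,\qquad B=(1-\nu)I+\delta W_*^{-1/2}\Omega W_*^{-1/2}.
\]
The second term of $B$ is skew-symmetric, so
\[
\|B\|^2\leq(1-\nu)^2+(k\delta)^2\leq(1-\nu)^2+\nu/4<(1-\nu/2)^2=\gamma^2 .
\]
We first study~\eqref{eq:x} with $T=B$ and the two limiting matrices $W=W_*$ and
$W=\Pi$. In the coordinates $y=W_*^{-1/2}x$, their update matrices are,
respectively,
\[
I+\delta\Omega-\nu W_*\qquad\text{and}\qquad I+\Pi(\delta\Omega-\nu I).
\]

\emph{The long period.}
Let $X=\delta\Omega-\nu W_*$ and $G_1=(I+X)^n$. We claim that
\begin{equation}\label{eq:G1}
\|G_1-\exp(t_0\Omega)\|\leq0.1 .
\end{equation}
We have $\|\exp X\|\leq1$ and $\|\exp X-I-X\|\leq4\delta^2$. Hence
\[
\|G_1-\exp(nX)\|\leq(1+4\delta^2)^n-1\leq\exp(36k\delta)-1<0.01 .
\]
Next, $nX=t(\Omega-W_*/\kappa)$. By Duhamel's formula for contraction semigroups,
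replacing $W_*$ with $\Pi$ changes $\exp(nX)$ by at most $t/(k\kappa)<0.01$.
Finally, let $\dot y=(\Omega-\Pi/\kappa)y$ with $|y(0)|=1$. The identity
$\frac d{ds}|y|^2=-\frac2\kappa\ip vy^2$ gives
$\int_0^t\ip v{y(s)}^2ds\leq\kappa/2$. Since $t\leq4\pi k$, Duhamel's formula
and~\eqref{eq:kato} give, for each unit vector $z$,
\[
|\ip z{y(t)-\exp(t\Omega)y(0)}|
\leq\frac1\kappa\int_0^t\bigl|\ip z{\exp((t-s)\Omega)v}\ip v{y(s)}\bigr|\,ds
\leq\frac{\sqrt{2\pi}\sqrt{\kappa/2}}\kappa<0.02 .
\]
As $\exp(t\Omega)=\exp(t_0\Omega)$, this proves~\eqref{eq:G1}. In particular,
$\|G_1\|\leq1.1$, and $|\ip v{\Omega G_1v}|\geq0.1$ by~\eqref{eq:overlap}.

\emph{The short period.}
Write $y=y_1v+y_\perp$ with $y_\perp\perp v$. The second update matrix keeps
$y_\perp$ fixed and maps $y_1$ to $(1-\nu)y_1+\delta\ip v{\Omega y_\perp}$. Its
$n$th power $G_2$ therefore maps $y_1$ to
\[
(1-\beta)y_1+\beta\kappa\ip v{\Omega y},\qquad
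\beta:=1-(1-\nu)^n\geq1-\exp(-t/\kappa)\geq\tfrac12 .
\]
Let $y$ lie in the cone $|y_\perp|\leq|y_1|/40$, and put $\tilde y=G_2G_1y$. Then
\[
|\tilde y_\perp|\leq2|y_1|,\qquad
|\tilde y_1|\geq\frac\kappa2\Bigl(0.1-\frac{1.1}{40}\Bigr)|y_1|-2|y_1|\geq300|y_1| .
\]
Thus every matrix within distance $1/2$ of $G_2G_1$ maps the cone into itself and
at least doubles $|y_1|$ there.

\emph{The actual rules.}
Apply Lemma~\ref{lem:realize} to $B$ and $\Sigma=\Pi+\epsilon^2(I-\Pi)$, where
$\epsilon^2<1/k$. Let $m_1$ be the least $m$ with
$1-(1-\alpha\epsilon^2)^m\geq1/k$. The eigenvalue of its matrix $W$ on $v^\perp$
is within $\epsilon^2$ of $1/k$. Its duration is at least $1/(k\epsilon^2)$, so
by~\eqref{eq:rule} the eigenvalue on $v$ is at least $1-k\epsilon^2$. For
$m_2=\lceil1/(\alpha\epsilon)\rceil$, the bounds~\eqref{eq:rule} give
$\|W-\Pi\|\leq2\epsilon$. For geometric rules, choose $\lambda_1$ so that the
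eigenvalue on $v^\perp$ equals $1/k$, and choose $\lambda_2$ so that
$h=1/\epsilon$. The same bounds hold.

In both cases the two matrices tend to $W_*$ and $\Pi$ as $\epsilon\to0$,
uniformly in $\alpha$. For small $\epsilon$, the map over one cycle of $2n$ target
updates is within $1/2$ of $G_2G_1$. Every nonzero initial point in the cone then
diverges exponentially.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} prove~\eqref{eq:headline}. In
particular,
\[
\lim_{q\uparrow1}\frac{\log N^\star(q)}{\log(1/(1-q))}=\frac32 .
\]
The limit is the same if one allows only on-policy problems, only hard rules, or
only geometric rules. We have not optimized the constants, and the value of
$\gamma_0$ given by the proof is very close to one.

\section{Arbitrary Switching and JSR Certificates}

Let $\mathcal W_\alpha$ be the family of the error matrices of all hard rules with
step-size $\alpha$. The sampled-period theorem of~\citet{lee2026b} assumes that
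$\rho(\mathcal W_\alpha)<1$. By Theorem~\ref{thm:lower}, this can fail on-policy
for all admissible step-sizes simultaneously. The next theorem shows that it
always holds below a fixed discount factor.

\begin{theorem}\label{thm:small}
Consider an on-policy problem with $\gamma\leq\sqrt2-1$. Every schedule of hard
or geometric rules with step-size $\alpha$ satisfies
\[
|x_n|\leq K_\gamma(1-\alpha\mu/3)^n|x_0|,\qquad
K_\gamma:=\sqrt{\frac{1+\gamma}{1-\gamma}} .
\]
In particular, $\rho(\mathcal W_\alpha)\leq1-\alpha\mu/3$.
\end{theorem}
\begin{proof}
The hypothesis on $\gamma$ is equivalent to $\gamma K_\gamma^2\leq1$. For an
orthogonal projection $Q$, put $F_Q=I-Q+QB$. We claim that, in any dimension and
for any $\|B\|\leq\gamma$, a product of factors $F_Q$ whose projections have
nested ranges has norm at most $K_\gamma$. We use induction on the number of
factors. The empty product is the identity.

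Let $Q$ be the largest projection in a nonempty product, and write $x=y+z$ with
$y=Qx$. Let $y_*$ solve $y_*=QB(y_*+z)$. Then
$|y_*|^2\leq\gamma^2(|y_*|^2+|z|^2)$, so $|y_*|\leq f|z|$ with
$f=\gamma/\sqrt{1-\gamma^2}$. Every factor fixes $y_*+z$. On the range of $Q$,
the product is of the same kind, with $QBQ$ in place of $B$. There it consists of
a factor $QBQ$ between two shorter products, so its norm is at most
$\gamma K_\gamma^2\leq1$. The image of $x$ is therefore $\tilde y+z$, where
$\tilde y$ is in the range of $Q$ and
\[
|\tilde y|\leq|y_*|+|y-y_*|\leq|y|+2f|z| .
\]
The matrix $\bigl[\begin{smallmatrix}1&2f\\0&1\end{smallmatrix}\bigr]$ has norm
$f+\sqrt{1+f^2}=K_\gamma$, which proves the claim.

Now let $T=B$, and let $Q_j$ project onto the first $j$ eigenvectors of $\Sigma$,
in decreasing order of eigenvalue. Each $W_n$ is a nondecreasing function of
$\Sigma$ with eigenvalues in $[\alpha\mu,1]$. It is thus a convex combination of
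$Q_0=0,Q_1,\ldots,Q_d=I$, with weight at least $\alpha\mu$ on $I$. A product of
the $F_{Q_j}$ that contains $l$ factors $F_I=B$ has norm at most
$K_\gamma(\gamma K_\gamma)^l$, and $\gamma K_\gamma\leq\sqrt\gamma<2/3$. Expanding
the product of the matrices $I-W_n+W_nB$ gives the result.
\end{proof}

In control, a switching-system model writes $T(x_n)=B_nx_n$ and lets the
policy-dependent matrix $B_n$ vary freely. Our last result shows that a norm bound
on these matrices cannot give Theorem~\ref{thm:upper}.

\begin{proposition}\label{prop:relax}
For every $q\in(0,1)$ and $N\geq1$, there are $d$, $\Sigma$, a periodic schedule
with dwell time $N$, and matrices with $\|B_n\|\leq q$ for which
$x_{n+1}=x_n+W_n(B_n-I)x_n$ has an unbounded trajectory.
\end{proposition}
\begin{proof}
Take $\Sigma=\operatorname{diag}(1,\epsilon^2,\ldots,\epsilon^{2d-2})$ and
$\alpha=1$. As $\epsilon\to0$, the matrix of the period
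$\lceil\epsilon^{1-2j}\rceil$ tends to the projection onto the first $j$
coordinates. Use these periods cyclically in the order $j=d,\ldots,1$, for $N$
updates each. In phase $j$, set $B_n=qe_jx_n^\top/|x_n|$.

In the limit $\epsilon\to0$, phase $d$ maps $x$ to $q^N|x|e_d$. Each later phase
keeps the coordinates already filled. It adds a new coordinate whose size is at
least $q$ times the norm at the start of the phase. One cycle therefore multiplies
the norm by at least $q^N(1+q^2)^{(d-1)/2}$, which exceeds $3$ for large $d$. By
homogeneity and compactness of the unit sphere, the factor exceeds $2$ for small
$\epsilon>0$.
\end{proof}

\section{Conclusion}

When PQVI contracts in the sampling norm, the rate at which the target mechanism
can be retuned is governed by the contraction modulus alone. A dwell time of
order $(1-q)^{-3/2}$, up to a squared logarithm, is sufficient for linear
Q-learning and is necessary already for on-policy evaluation. The same exponent
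governs hard periods and their geometric averages. We have not determined whether
a logarithmic factor is needed, nor the largest discount factor at which every
schedule is safe on-policy. Sampling noise is also outside the present analysis.

\appendix

\section{Proof of Proposition~\ref{prop:window}}\label{app:window}

\begin{proof}
In this proof, the constants $C$ do not depend on $A$ or $C_0$. Step~3 determines
$C_0$ independently of $A$, and Steps~1 and~2 then determine $A$. Put
$\varepsilon^2=16H^{3/2}/N$. The assumption $N\geq N_0$ gives
$K\varepsilon\leq A^{-2}$. The second inequality in~\eqref{eq:II} is immediate,
because the range of integration has logarithmic length at most
$\log(2A\sqrt H)$.

We prove~\eqref{eq:I} and~\eqref{eq:II} together, by strong induction on the
number of blocks in the window. Write $M_0=\Mb(x(a),\tau)$. Applying~\eqref{eq:II}
to the shorter windows that start at $a$ gives
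\begin{equation}\label{eq:apriori}
\Mb(x(t),\tau)\leq KM_0\qquad\text{for all breakpoints }t\in[a,b).
\end{equation}
For $t=a$ this is trivial. In Lemma~\ref{lem:shadow} we have
$\eta=\varepsilon^2\tau\leq\tau$, so $Z\leq KM_0$ and
$\sqrt\eta Z\leq A^{-2}\sqrt\tau M_0$. Combining that lemma with
Lemma~\ref{lem:tools}(ii) and with~\eqref{eq:f1}, \eqref{eq:f2},
and~\eqref{eq:f3}, respectively, gives
\begin{align}
E(x(t),s)&\leq CE(x(a),s)+CA^{-2}\sqrt{\tau/s}\,M_0,\label{eq:e1}\\
E(x(b),s)&\leq C\bigl(\sqrt{s/\tau}+A^{-2}\sqrt{\tau/s}\bigr)M_0,\label{eq:e2}\\
|p(J_sx(b))-p(J_sx(a))|&\leq CE(x(a),s)+CM_0 .\label{eq:e3}
\end{align}
Here~\eqref{eq:e1} holds for all breakpoints $t\in[a,b]$ and all $s>0$,
\eqref{eq:e2} holds for all $s>0$, and~\eqref{eq:e3} holds for $s\geq L$.

\medskip
\emph{Step 1: the smallest scales.} We show that
\begin{equation}\label{eq:smallscale}
\Mb(x(b),\tau/A^3)\leq M_0/4 .
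\end{equation}
Consider the interval $\mathcal I=[\,b-L/(2A),\ b-L/A^2\,]$.

Suppose first that $\mathcal I$ contains a breakpoint $b'$. Put
$\tau'=(b-b')/\sqrt H$, so that $\tau/A^2\leq\tau'\leq(\tau-\tau')/A$. Both
$[b',b]$ and $[a,b']$ have fewer blocks than $[a,b]$. Applying~\eqref{eq:I} to
each of them gives
\[
\Mb(x(b),\tau/A^3)\leq\tfrac12\Mb(x(b'),\tau')
\leq\tfrac12\Mb\bigl(x(b'),(\tau-\tau')/A\bigr)\leq\tfrac14M_0 .
\]

Otherwise a single block $[b'',b']$ contains $\mathcal I$. This includes the case
of a window with one block. Let this block consist of $n$ updates with the rule
$(W,h)$. Then
\[
nh\geq\frac L{4A},\qquad b-b'\leq\frac L{A^2},\qquad
Hh\leq\frac{HL}N=\frac{\varepsilon^2\tau}{16}\leq\frac\tau{4A}.
\]
Set $\ell=\lfloor\tau/(4Ah)\rfloor$. Then $1\leq\ell\leq n/\sqrt H$ and
$\tau/(8A)\leq\ell h\leq\tau/(4A)$. In particular, $H/\ell\leq A\varepsilon^2$.
By~\eqref{eq:apriori} and~\eqref{eq:e1},
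\[
\frac H\ell M(x(b''),\ell h)^2\leq A\varepsilon^2K^2M_0^2\leq M_0^2,\qquad
E(x(b''),\ell h)\leq CM_0 .
\]
Lemma~\ref{lem:block}(ii) therefore gives
$\chi:=|r(x(b'))|_W^2\leq CM_0^2/\ell$.

Let $\Delta=Wr(x(b'))$, and split $r(x(b'))=u+v$ with
$u=(W^{-1}-\Gamma/h)\Delta$ and $v=\Gamma\Delta/h$. By~\eqref{eq:rule}, we have
$|u|^2\leq|\Delta|^2\leq\chi$ and $|v|_\Sigma^2=|\Delta|_\Gamma^2/h^2\leq\chi/h$.
Lemma~\ref{lem:tools}(i) now gives, for every $s>0$,
\begin{equation}\label{eq:blockend}
\Mb(x(b'),s)\leq C\Bigl(\sqrt{H/\ell}+\sqrt{s/(\ell h)}\Bigr)M_0
\leq C\sqrt A\bigl(\varepsilon+\sqrt{s/\tau}\bigr)M_0 .
\end{equation}
If $b'<b$, apply the first inequality of~\eqref{eq:II} to the shorter window
$[b',b]$ with $\sigma=\tau/A^2$. This is allowed because
$\sigma\geq(b-b')/\sqrt H$. Insert~\eqref{eq:blockend} and use
$\int_0^{\tau/A^2}\sqrt{s/\tau}\,ds/s=2/A$ to obtain
\[
\Mb(x(b),\tau/A^2)\leq C\sqrt A\Bigl(K\varepsilon+\frac{3C_0}A\Bigr)M_0
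\leq\frac{CC_0}{\sqrt A}M_0 .
\]
If $b'=b$, the same bound follows directly from~\eqref{eq:blockend}. For $A$ large
in terms of $C_0$, this proves~\eqref{eq:smallscale}.

\medskip
\emph{Step 2: proof of~\eqref{eq:I}.} By Lemma~\ref{lem:tools}(iii),
\eqref{eq:smallscale}, and~\eqref{eq:e2},
\[
\Mb(x(b),\tau/A)\leq\frac{M_0}4
+CM_0\int_{\tau/(2A^3)}^{\tau/A}\bigl(\sqrt{s/\tau}+A^{-2}\sqrt{\tau/s}\bigr)\frac{ds}s
\leq\Bigl(\frac14+\frac C{\sqrt A}\Bigr)M_0 .
\]
This is at most $M_0/2$ for large $A$.

\medskip
\emph{Step 3: proof of~\eqref{eq:II}.} Let $\sigma'=\min\{L,\sigma\}\geq\tau$. By
Lemma~\ref{lem:tools}(iii), \eqref{eq:I}, and~\eqref{eq:e1},
\begin{equation}\label{eq:mid}
\Mb(x(b),\sigma')\leq\frac{M_0}2
+C\int_{\tau/(2A)}^{\sigma'}E(x(a),s)\frac{ds}s+CA^{-3/2}M_0 .
\end{equation}
It remains to treat finite scales $s$ with $L<s\leq\sigma$. Apply the triangle
inequality to the images under $p$ of the points
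\[
x(b),\quad J_Lx(b),\quad J_Lx(a),\quad x(a),\quad J_sx(a),\quad J_sx(b).
\]
Using~\eqref{eq:e3} at the scales $L$ and $s$, and~\eqref{eq:e1} for
$E(x(b),s)$, we get
\[
M(x(b),s)\leq M(x(b),L)+C\Mb(x(a),\sigma).
\]
Together with~\eqref{eq:mid} and $M_0\leq\Mb(x(a),\sigma)$, this
proves~\eqref{eq:II} with an absolute constant $C_0$ that does not depend on $A$.
The induction is complete.
\end{proof}

\end{document}
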